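# EXACT ORDER OF THE NORMAL APPROXIMATION FOR THE BARTLETT–NANDA–PILLAI STATISTIC AND AN $N^{-3}$ BARRIER FOR TRACE CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bartlett–Nanda–Pillai statistic in the Gaussian MANOVA model under the null hypothesis. We find, up to absolute constants, its Kolmogorov distance to the nearest normal law for every dimension $p$ and all degrees of freedom $q\ge1$ and $n\ge p$. With $N=n+q$, this distance is always at least of order $N^{-3}$, and it has this order when $p=q=n$. We also find the exact zone in which normal p-values have small relative error. If $p$ and $q$ are within a small multiple of $N^{3/4}$ of $N/2$, no polynomial trace criterion of bounded degree has a smaller order of error than $N^{-3}$. In contrast, if $p/N$ is separated from 0 and 1 and $q/N$ is small enough, we construct monotone polynomial criteria that are normal to any prescribed order.

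*2020 Mathematics Subject Classification.* Primary 62E17; Secondary 62H10, 60B20.

*Key words and phrases.* MANOVA, Bartlett–Nanda–Pillai statistic, lower bounds, Edgeworth expansion, high-dimensional data.

## 1. Introduction

When the dimension of observations is comparable with the sample size, the classical MANOVA criteria are usually calibrated by a normal law. Lipatiev and Ulyanov [1] bounded the error of this calibration by a quantity of order $\ln m/\sqrt m$, where $m=n-p+q$ and the number $q$ of linear restrictions is fixed.

In this paper we determine how far their bound for the Bartlett–Nanda–Pillai statistic can be improved. We give matching upper and lower bounds with no asymptotic relation imposed on the three parameters. The lower bound holds for every choice of centering and scaling. We then ask whether replacing the trace by the trace of a polynomial can help. The answer depends on the design, and it is negative in the designs where the original statistic is closest to normal. We do not treat the Lawley–Hotelling statistic, and we do not evaluate the constants numerically.

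Section 2 reviews earlier work and states the main results, Theorems 1–4, together with an expansion, Theorem 5. The lemmas are collected in Section 3 and the theorems are proved in Section 4.

## 2. Main results

Under the null hypothesis, the hypothesis and error matrices of the Gaussian linear model are independent, with $S_h\sim W_p(q,\Sigma)$ and $S_e\sim W_p(n,\Sigma)$. Here $p,q\ge1$ and $n\ge p$. Put $N=n+q$ and, for a real polynomial $f$,

$$V=\operatorname{tr}S_h(S_h+S_e)^{-1},\qquad V_f=\operatorname{tr}f\big(S_h(S_h+S_e)^{-1}\big).$$

The Bartlett–Nanda–Pillai statistic is $NV$. With $m=N-p$ and $r=p/m$, its normed version is

$$T_{BNP}=\sqrt p\,(1+r)(NV/p-q).$$

Wakaki, Fujikoshi and Ulyanov [3] obtained an asymptotic expansion for $T_{BNP}$ under the condition

$$\mathbf{A2}:\quad q\text{ fixed},\quad p,n\to\infty,\quad p/n\to c\in(0,1).$$

In the same setting, [1] (see also [2]) gives the computable bound $K(r,q)\ln m/\sqrt m$ for the distance between $T_{BNP}/\sqrt{2q(1+r)}$ and the standard normal law. The expansion already shows that the logarithm is not needed under A2, but neither result is uniform in $q$.

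The statistic $V$ is also the trace of the real Jacobi ensemble, which has been studied in quantum transport. Its first four cumulants are known [4]. Mezzadri and Simm [5] found the asymptotics of all cumulants when the Jacobi exponents are fixed, and large deviations are described in [6]. These works do not bound the distance to the normal law.

Several such bounds are known for linear statistics of related ensembles of size $n$. Berezin and Bufetov [7] obtained $O(n^{-1/3})$ for the complex Jacobi ensemble with bounded exponents. Angst, Herry, Malicet and Poly [8] obtained $O(n^{-1})$ for one-cut $\beta$-ensembles on the line. For the classical compact groups convergence is at least exponentially fast [9]. Bufetov and Gorbunov [10] showed that such speed fails for circular $\beta$-ensembles with $\beta<2$, and gave a lower bound for the sine-$\beta$ process. Their obstruction is a correction to the variance, which rescaling removes.

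Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For a random variable $X$ put

$$\Delta_*(X)=\inf_{\mu,\ \sigma>0}\ \sup_z\Big|\mathbf P\Big(\frac{X-\mu}\sigma<z\Big)-\Phi(z)\Big|.$$

Let $\Delta(X)$ be the same supremum for $\mu=\mathbf EX$ and $\sigma^2=\mathbf{Var}X$. We write $x\asymp y$ if $x$ and $y$ are bounded by constant multiples of each other. Put

$$a=N-2p,\qquad b=N-2q,\qquad \ell=\min(p,N-p)\min(q,N-q),$$

$$\delta_3=\frac{|ab|}{N^2\sqrt\ell},\qquad \delta_4=\frac{a^2+b^2+N}{N^2\ell}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that for all $p,q\ge1$ and $n\ge p$*

$$c\,(\delta_3+\delta_4)\le\Delta_*(V)\le\Delta(V)\le C\,(\delta_3+\delta_4).$$

Since $\ell\le N^2/4$, we always have $\Delta_*(V)\ge4cN^{-3}$. Along a sequence of designs this order is attained if and only if $ab=O(1)$ and $a^2+b^2=O(N)$. Some special cases are listed below.

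| Design | Order of $\Delta_*(V)$ and $\Delta(V)$ |
|---|---|
| $q$ fixed, $p/N\to c\in(0,1)$, $c\ne1/2$ | $N^{-1/2}$ |
| $q$ fixed, $p=N/2+O(\sqrt N)$ | $N^{-1}$ |
| $p/N$ and $q/N$ have limits in $(0,1)\setminus\{1/2\}$ | $N^{-1}$ |
| $p=N/2$, $q/N\to c\in(0,1/2)$ | $N^{-2}$ |
| $p=N/2$, $q=N/2+O(\sqrt N)$ | $N^{-3}$ |

For the normalization used in [1] we get the following sharp form of Theorem 2 of that paper.

**Corollary 1.** *If $\epsilon\le r\le1/\epsilon$ and $q\le N/2$, then, with constants depending only on $\epsilon>0$,*

$$\sup_z\Big|\mathbf P\Big(\frac{T_{BNP}}{\sqrt{2q(1+r)}}<z\Big)-\Phi(z)\Big|\asymp\frac{|1-r|}{\sqrt{qm}}+\frac qm .$$

The next theorem concerns p-values. Let $Z_V=(V-\mathbf EV)/\sqrt{\mathbf{Var}V}$ and

$$\mathcal R(z)=\sup_{0\le x\le z}\ \max_\pm\Big|\frac{\mathbf P(\pm Z_V>x)}{1-\Phi(x)}-1\Big|.$$

**Theorem 2.** *There is an absolute $\ell_0$ such that for $\ell\ge\ell_0$ and $z\ge2$, with absolute constants,*

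$$\min\{1,\mathcal R(z)\}\asymp\min\{1,\ \delta_3z^3+\delta_4z^4\}.$$

Thus the exact zone of relative accuracy is $z=o(N^{1/6})$ in the first row of the table and $z=o(N^{3/4})$ in the last.

We now allow other criteria. In both of the following theorems $f$ may depend on $p$, $q$ and $N$.

**Theorem 3.** *For every $d\ge1$ there are $c_d>0$ and $N_d$ with the following property. If $N\ge N_d$ and $|a|,|b|\le c_dN^{3/4}$, then every non-constant polynomial $f$ of degree at most $d$ satisfies*

$$\Delta_*(V_f)\ge c_dN^{-3}.$$

**Theorem 4.** *For every integer $d\ge2$ and every $\epsilon\in(0,1/2)$ there are $c,C>0$ with the following property. If $\epsilon\le p/N\le1-\epsilon$ and $q\le cN$, then some strictly increasing polynomial $f$ of degree at most $d+2$ satisfies*

$$\Delta(V_f)\le C\,(qN)^{-d/2}.$$

Theorem 4 covers condition A2. For $d=4$ and $q$ a small multiple of $N$ it gives $O(N^{-4})$, so the restriction on the design in Theorem 3 cannot be dropped. The construction extends the idea of Wilson and Hilferty [11] from one variable to the roots of a matrix.

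Theorem 1 rests on an expansion whose remainder is small relative to its correction terms, however small these are. Let $H_2(z)=z^2-1$ and $H_3(z)=z^3-3z$. Let $\gamma_k$ denote the cumulants of the standardized variable under discussion, and put

$$\mathcal E(z)=\phi(z)\Big(\frac{\gamma_3}6H_2(z)+\frac{\gamma_4}{24}H_3(z)\Big).$$

**Theorem 5.** *For $N\ge9$ the cumulants of $Z_V$ satisfy $|\gamma_3|+|\gamma_4|\asymp\delta_3+\delta_4$, and*

$$\sup_z\big|\mathbf P(Z_V<z)-\Phi(z)+\mathcal E(z)\big|\le C\,\frac{\delta_3+\delta_4}{\sqrt\ell}.$$

*All constants are absolute. In particular, for $p=q=n\to\infty$,*

$$N^3\Delta(V)\to\tfrac12\max_z|H_3(z)\phi(z)|=0.275\ldots$$

Control of a distance by the third and fourth cumulants has a precedent on Wiener chaos [12]. The proofs below use the iterated $\Gamma$-operators of [13], loop equations as in [14, 15], and integration by parts with respect to the carré du champ, as in [8].

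## 3. Lemmas

Take $\Sigma=I$. Write $S_h+S_e=X^TX$ and $S_h=X^TQX$, where $X$ is an $N\times p$ standard Gaussian matrix and $Q$ is an orthogonal projection of rank $q$. Let $P=X(X^TX)^{-1}X^T$. Then $V=\operatorname{tr}PQ$, and $V_f$ differs from $\operatorname{tr}f(PQ)$ by a constant. By invariance we may take $P$ and $Q$ to be independent uniformly distributed projections in $\mathbb R^N$ of ranks $p$ and $q$. Put

$$T_k=\operatorname{tr}\big((I-2P)(I-2Q)\big)^k.$$

Then $T_0=N$, $T_{-k}=T_k$ and $T_1=4V+N-2p-2q$.

Almost surely $\mathbb R^N$ splits into common eigenspaces of $P$ and $Q$, of non-random dimensions, and invariant planes [16]. On such a plane $PQ$ has eigenvalues $0$ and $\lambda$, and $(I-2P)(I-2Q)$ is a rotation by an angle with cosine $2\lambda-1$. Hence

$$T_k=2\operatorname{tr}C_k(2PQ-I)+\text{const},\tag{1}$$

where $C_k$ is the Chebyshev polynomial and the constant is $O(N)$.

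Interchanging $P$ and $Q$ preserves $T_k$. Replacing a projection by its complement changes $T_k$ into $(-1)^kT_k$. These operations preserve $\ell$, $\delta_3$, $\delta_4$ and the class of statistics $V_f$ of a given degree, and they change $Z_V$ at most in sign. So from now on we assume

$$q\le p\le N/2,\qquad\text{and thus}\quad \ell=pq,\quad N\ge2\sqrt\ell .$$

Put $\rho=p/N$ and $\eta=\ell\delta_4=(a^2+b^2+N)/N^2$. If $q\le N/4$ then $\eta\ge1/4$. Otherwise $\eta\ge1/N\ge1/(4\sqrt\ell)$. Therefore

$$\delta_3\le\ell^{-1/2},\qquad \tfrac14\ell^{-3/2}\le\delta_4\le3\ell^{-1}.\tag{2}$$

Let $\lambda_1,\dots,\lambda_q\in[0,1]$ be the eigenvalues of $QPQ$ on the range of $Q$, and let

$$s_k=\frac1q\sum_{i=1}^q(\lambda_i/\rho)^k,\qquad\text{so that}\quad 0\le\rho s_{k+1}\le s_k .$$

Let $\xi$ run over the matrices $E_{uv}-E_{vu}$, $u<v$, where $E_{uv}$ are the matrix units. Let $D_\xi$ be the derivative at $t=0$ along $Q\mapsto e^{t\xi}Qe^{-t\xi}$. Define

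$$L=\frac1{2N}\sum_\xi D_\xi^2,\qquad \Gamma(F,G)=\frac1{2N}\sum_\xi D_\xi F\,D_\xi G .$$

For smooth functions, invariance and the chain rule give

$$\mathbf E[G\,LF]=-\mathbf E\,\Gamma(F,G),\qquad L\Psi(s)=\sum_k\partial_k\Psi\,Ls_k+\sum_{j,k}\partial_j\partial_k\Psi\,\Gamma(s_j,s_k).\tag{3}$$

**Lemma 1.** *We have $Ls_1=1-s_1$ and, for $k\ge2$,*

$$Ls_k=-k\Big\{\Big(1+\frac{k-1}N\Big)s_k+\frac qN\sum_{j=1}^{k-1}s_js_{k-j}-\frac{p+q+k-1}p\,s_{k-1}-\frac qp\sum_{j=1}^{k-2}s_js_{k-1-j}\Big\}.\tag{4}$$

*For $j,k\ge1$,*

$$\Gamma(s_j,s_k)=\frac{2jk}\ell(s_{j+k-1}-\rho s_{j+k}),\qquad \Gamma(T_j,T_k)=\frac{2jk}N(T_{k-j}-T_{k+j}).\tag{5}$$

*Moreover $LT_k=-k\Lambda_k/N$, where*

$$\Lambda_k=(N+k-1)T_k+\sum_{j=1}^{k-1}(T_jT_{k-j}-T_{k-2j})-kc_k,\qquad c_k=\frac{(a+b)^2+(-1)^k(a-b)^2}4 .\tag{6}$$

*Proof of Lemma 1.* Let $(A,B)$ be either $(P,Q)$ or $(I-2P,I-2Q)$, and let $\Pi=AB$. Since $D_\xi B=\xi B-B\xi$, we have $D_\xi\operatorname{tr}\Pi^k=-2k\operatorname{tr}\xi\Pi^k$. For any matrices $X$ and $Y$,

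$$\sum_\xi\operatorname{tr}\xi X\operatorname{tr}\xi Y=\operatorname{tr}X^TY-\operatorname{tr}XY,\qquad \sum_\xi\xi X\xi=X^T-(\operatorname{tr}X)I .$$

The first identity gives (5), because $\operatorname{tr}(QP)^j(PQ)^k=\operatorname{tr}(PQ)^{j+k-1}$. The second identity and the symmetry of $\Pi^jA$ give

$$-\frac NkL\operatorname{tr}\Pi^k=k\operatorname{tr}\Pi^k-\sum_{j=0}^{k-1}\operatorname{tr}(\Pi^jA)\operatorname{tr}(B\Pi^{k-1-j})+\sum_{j=1}^k\Big(\operatorname{tr}\Pi^j\operatorname{tr}\Pi^{k-j}-\operatorname{tr}\big((\Pi^j)^T\Pi^{k-j}\big)\Big).$$

For the projections this is (4), or $Ls_1=1-s_1$ when $k=1$. For the reflections, $\operatorname{tr}\Pi^jA$ equals $a$ for even $j$ and $b$ for odd $j$, and $\operatorname{tr}B\Pi^j$ equals $b$ and $a$ respectively. This gives (6). □

The next formulas are known in other notation [4]. We derive them in a form that shows the sign of each term.

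**Lemma 2.** *Let $N\ge4$. Then $\mathbf ET_1=ab/N$ and*

$$v:=\mathbf{Var}\,T_1=\frac{2(N^2-a^2)(N^2-b^2)}{N^2(N-1)(N+2)}\asymp\frac\ell{N^2}.$$

*The cumulants of $Z_V$ are*

$$\gamma_3=\frac{16ab}{N(N-2)(N+4)\sqrt v},$$

$$\gamma_4=\frac{3(5N+6)(N-2)(N+4)}{8(N-3)(N+1)(N+6)}\,\gamma_3^2-\frac{24\{N(N-8)+(4N+3)(a^2+b^2-a^2b^2/N^2)\}}{v\,(N-3)(N-1)(N+1)(N+2)(N+6)} .$$

*For $N\ge9$, therefore,*

$$|\gamma_3|\asymp\delta_3,\qquad|\gamma_4|\le C(\gamma_3^2+\delta_4),\qquad\delta_4\le C(\gamma_3^2+|\gamma_4|).\tag{7}$$

*Proof of Lemma 2.* Put $\mu=ab/N$ and $Y=T_1-\mu$, so that $\Lambda_1=NY$ and $\mathbf EY=0$. Let $\kappa_3,\kappa_4$ be the cumulants of $Y$. By (3), (5) and (6),

$$\mathbf E[\Lambda_kF(Y)]=2\mathbf E[(T_{k-1}-T_{k+1})F'(Y)],\qquad k\,\mathbf E[\Lambda_kY]=N\,\mathbf E[YT_k].\tag{8}$$

The first relation with $k=1$ gives

$$\mathbf E[T_2Y^j]=N\mathbf EY^j-\frac N{2(j+1)}\mathbf EY^{j+2}.$$

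Now $\mathbf E\Lambda_2=0$ reads $N(N+1)(1-v/2)+v+\mu^2=N+a^2+b^2$, which gives $v$. The second relation in (8) with $k=2$ gives $(N-2)(N+4)\kappa_3=16\mu v$.

Put $u=\mathbf E[YT_3]$. The second relation with $k=3$, and the first with $k=2$ and $F=Y^2$, give

$$4(N+3)u=2N\kappa_4+6Nv^2+3N\mu\kappa_3-12(N-1)v,$$

$$-\tfrac16(N-2)(N+3)\kappa_4+2v^2+2\mu\kappa_3=4(v-u).$$

Eliminating $u$, we get

$$\tfrac16(N-3)(N+1)(N+6)\kappa_4=(8N+6)v^2-16Nv+(5N+6)\mu\kappa_3 .$$

Substitution of $v$ and $\kappa_3$ yields $\gamma_4$. Finally, $a^2+b^2-a^2b^2/N^2\asymp a^2+b^2$. So for $N\ge9$ the fraction subtracted in $\gamma_4$ is positive and of order $\delta_4$. □

In the rest of this section, call a polynomial in $s_1,s_2,\dots$ *tame* if its number of variables, degree and coefficients are bounded independently of $p,q,N$. Constants may depend on these bounds and on fixed indices, but not on $p,q,N$. We assume that $\ell$ exceeds such a constant. By Lemma 1, if $F$ and $G$ are tame, so are $LG$ and $\ell\,\Gamma(F,G)$.

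Give $s_k$ the weight $k$. For power series in $\theta$, the symbol $O(\cdot)$ refers to each coefficient separately.

**Lemma 3.** (i) *If $G$ is tame, then $\mathbf EG=O(1)$ and $G-\mathbf EG=-LF$ for some tame $F$.*

(ii) *Let $U$ and $G$ be tame. Define tame polynomials by $G_0=G$, $G_j-\mathbf EG_j=-LF_j$ and $G_{j+1}=\ell\,\Gamma(U,F_j)$. Then for complex $\theta$*

$$\mathbf E[Ge^{\theta\ell U}]=\mathbf E[e^{\theta\ell U}]\sum_{j<J}\theta^j\mathbf EG_j+\theta^J\mathbf E[G_Je^{\theta\ell U}].\tag{9}$$

*Put $\langle G\rangle=\mathbf E[Ge^{\theta\ell U}]/\mathbf Ee^{\theta\ell U}$. For tame $G$ and $G'$ we have, as power series,*

$$\langle G\rangle=O(1),\qquad\langle GG'\rangle-\langle G\rangle\langle G'\rangle=O(1/\ell).$$

*With $U_j$ denoting $G_j$ for $G=U$, the cumulants of $U$ are*

$$\kappa_{j+1}(U)=j!\,\ell^{-j}\,\mathbf EU_j=O(\ell^{-j}).\tag{10}$$

*Proof of Lemma 3.* (i) Formulas (3)–(5) define a linear operator on formal polynomials of bounded weight, modulo constants. Discard the term $(k-1)/N$ in (4) and the term with $\rho/\ell=1/(qN)$ in (5). This changes the operator by $O(1/N)$.

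The remaining operator sends a monomial $G$ of weight $j$ to $-jG$ plus a bounded combination of other monomials. Each of these has smaller weight, or the same weight and more factors. So this operator is triangular and has a bounded inverse. The same is then true of the inverse of the full operator for large $N$. Thus $G+LF$ is a bounded constant for some tame $F$. This constant is $\mathbf EG$, since $\mathbf ELF=0$.

(ii) By (3), for smooth $G'$,

$$\mathbf E[G'(G_j-\mathbf EG_j)e^{\theta\ell U}]=\mathbf E[\{\Gamma(G',F_j)+\theta G'G_{j+1}\}e^{\theta\ell U}].$$

Iterating with $G'=1$ gives (9), and hence $\langle G\rangle=\sum_j\theta^j\mathbf EG_j$. The case $G=U$ is (10). Subtracting $\langle G'\rangle$ times the identity for $G'=1$ and iterating, we get

$$\langle GG'\rangle-\langle G\rangle\langle G'\rangle=\sum_j\theta^j\langle\Gamma(G',F_j)\rangle=O(1/\ell).\qquad\square$$

The next lemma gives the cancellation near $p=q=N/2$ and shows what survives it. We write $\oint$ for the mean over $t\in[0,2\pi]$.

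**Lemma 4.** *Let $q\ge N/4$ and $Y=\sum_{j=1}^dy_jT_j$ with bounded $y_j$. Put $h(t)=2\sum_jjy_j\cos jt$. Then $\mathbf{Var}Y=2\sum_jjy_j^2+O(\eta)$, and for each $k\ge3$*

$$\kappa_k(Y)=\frac{(-2)^{k-1}(k-1)!}{N^k}\Big\{\frac{(a+b)^2h(0)^k+(a-b)^2h(\pi)^k}8+\frac N{2(k-1)}\oint h^k+O(N^2\eta^2)\Big\}.\tag{11}$$

*Proof of Lemma 4.* Here $\ell\asymp N^2$, so $T_k/N$ and $U=NY/(2\ell)$ are tame by (1). Put $\alpha_k=\langle T_k/N\rangle$. Apply (3) to $T_k$ and $e^{\theta NY/2}$, and use the covariance bound of Lemma 3. For $k\ge1$ we obtain

$$\alpha_k+\sum_{j=1}^{k-1}\alpha_j\alpha_{k-j}-\theta\sum_{j=1}^djy_j(\alpha_{k-j}-\alpha_{k+j})=\frac{kc_k}{N^2}+\frac1N\sum_{j=1}^{k-1}(\alpha_{k-2j}-\alpha_k)+O(N^{-2}).\tag{12}$$

Let $\nu_j$ be the Fourier coefficients of $1+\theta h$. Thus $\nu_0=1$, $\nu_{\pm j}=\theta jy_j$ for $1\le j\le d$, and the others are zero. The left side of (12) vanishes when $\alpha=\nu$.

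Put $e_k=\alpha_k-\nu_k$ for $k\ge0$ and $e_{-k}=-e_k$. The left side of (12) then equals

$$\sum_{j\in\mathbb Z}\nu_je_{k-j}+\sum_{j=1}^{k-1}e_je_{k-j}.$$

The right side is $O(\eta)$, and $\nu_j$ contains the factor $\theta$ for $j\ne0$. Induction on the power of $\theta$, and for each power on $k$, gives $e_k=O(\eta)$. Since $1/N\le\eta$, it follows that

$$\sum_{j\in\mathbb Z}\nu_je_{k-j}=\frac{kc_k}{N^2}+\frac1N\sum_{j=1}^{k-1}(\nu_{k-2j}-\nu_k)+O(\eta^2).\tag{13}$$

Let $y(t)=2\sum_jy_j\sin jt$, so that $y'=h$. Write

$$g(t)=\frac{y(t)}{1+\theta h(t)}=2\sum_{k\ge1}g_k\sin kt .$$

Each power of $\theta$ involves only finitely many $k$. Multiply (13) by $g_k$ and sum over $k\ge1$. The left side becomes $\sum_ky_ke_k$, because $(1+\theta h)g=y$. On the right,

$$\sum_kkc_kg_k=\tfrac18\{(a+b)^2g'(0)+(a-b)^2g'(\pi)\},$$

and $g'=h/(1+\theta h)$ at $0$ and $\pi$.

Next, $\sum_{j=1}^{k-1}\{\cos(k-2j)t-\cos kt\}=\sin kt\cot t-k\cos kt$. Integrating by parts twice, we find

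$$\sum_kg_k\sum_{j=1}^{k-1}(\nu_{k-2j}-\nu_k)=\frac12\oint(1+\theta h)(g\cot t-g')=\frac12\oint y\cot t-\frac12\oint h\ln(1+\theta h).$$

So, up to a term free of $\theta$,

$$\frac{\langle Y\rangle}N=\theta\sum_jjy_j^2+\frac{(a+b)^2}{8N^2}\frac{h(0)}{1+\theta h(0)}+\frac{(a-b)^2}{8N^2}\frac{h(\pi)}{1+\theta h(\pi)}-\frac1{2N}\oint h\ln(1+\theta h)+O(\eta^2).$$

The coefficient of $\theta^{k-1}$ on the left is $\kappa_k(Y)N^{k-2}/(2^{k-1}(k-1)!)$. Comparing coefficients completes the proof. □

Call $Z$ *regular* if $\mathbf EZ=0$, $\mathbf{Var}Z=1$ and

$$Z=\sqrt\ell\,U,\qquad U=u_0+\sum_{k=1}^du_k\rho^{k-1}s_k$$

with bounded $d$ and $u_k$. By Lemma 2, $\pm Z_V$ are regular. The cumulants of a regular variable satisfy

$$|\gamma_k|\le C\eta\,\ell^{1-k/2}\qquad(k\ge3).\tag{14}$$

For $q<N/4$ this is (10), as $\eta\ge1/4$. For $q\ge N/4$ it follows from (1) and (11).

**Lemma 5.** *Let $Z$ be regular, $M>0$ and $\tau_0=\ell^{2/5}$. For a sufficiently large fixed $J$ put*

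$$K(\zeta)=\frac{\zeta^2}2+\sum_{k=3}^J\frac{\gamma_k\zeta^k}{k!}.$$

*Then for all real $z$ and $1\le x\le2\ell^{3/8}$*

$$\mathbf P(Z>z)=\frac1{2\pi i}\int_{x-i\tau_0}^{x+i\tau_0}e^{K(\zeta)-z\zeta}\frac{d\zeta}\zeta+O\big(\ell^{-M}e^{K(x)-zx}\big).$$

*Proof of Lemma 5.* Put $\psi(\zeta)=\mathbf Ee^{\zeta Z}$. For $0\le x\le2\ell^{3/8}$ let $\mathbf E_x$ be expectation with the density $e^{xZ}/\psi(x)$, and let $\|\cdot\|_k$ be its $L^k$ norm.

*Step 1: moments.* Let $G$ be a monomial of weight $j\ge1$, and let $G^*$ be the sum of all monomials of smaller weight. Since $0\le\rho s_{k+1}\le s_k$, formulas (3)–(5) give

$$LG\le-jG+CG^*,\qquad|\ell\,\Gamma(U,G)|\le CG .$$

Also $\mathbf E_x[LG+x\Gamma(Z,G)]=0$ and $x/\sqrt\ell\le2\ell^{-1/8}$. Hence $\mathbf E_xG\le C\,\mathbf E_xG^*$. By induction, $\|G\|_k=O(1)$ for every tame $G$ and every $k$.

Now let $G=-LF$ with $F$ tame, and let $k$ be even. By (3) and Hölder's inequality,

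$$\|G\|_k^k=\mathbf E_x\big[(k-1)G^{k-2}\Gamma(F,G)+xG^{k-1}\Gamma(F,Z)\big]\le C\ell^{-1}\|G\|_k^{k-2}+C\ell^{-1/8}\|G\|_k^{k-1}.$$

By Lemma 3(i), every tame $G$ therefore satisfies

$$\|G-\mathbf EG\|_k=O(\ell^{-1/8}).\tag{15}$$

*Step 2: low frequencies.* Let $\zeta=x+i\tau$ with $|\tau|\le\tau_0$. Apply (9) with $G=U$ and $\theta=\zeta/\sqrt\ell=O(\ell^{-1/10})$. By (10) and Step 1,

$$\psi'(\zeta)=K'(\zeta)\psi(\zeta)+O\big(\ell^{1/2-J/10}\psi(x)\big).$$

On the real axis this gives $\ln\psi(x)=K(x)+O(\ell^{1-J/10})$. Further, $K''=1+O(\ell^{-1/10})$ by (14), so $\operatorname{Re}K(x+i\tau)$ decreases in $|\tau|$. Solving the linear equation along the vertical segment, we get

$$\psi(\zeta)=e^{K(\zeta)}+O\big(\ell^{1-J/10}e^{K(x)}\big).\tag{16}$$

*Step 3: high frequencies.* The polynomial $W=\Gamma(Z,Z)$ is tame. Write $U=-LF$ with $F$ tame. Then

$$1=\ell\,\mathbf E\Gamma(U,F)\le(\mathbf EW)^{1/2}\big(\mathbf E\,\ell\Gamma(F,F)\big)^{1/2},$$

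so $\mathbf EW\ge4c_0$ for a constant $c_0>0$. Let $\chi$ be a fixed smooth function of $W$ with values in $[0,1]$, equal to 0 for $W\le c_0$ and to 1 for $W\ge2c_0$. By (15), $\mathbf E_x(1-\chi)$ is smaller than any fixed power of $1/\ell$.

If $G$ is smooth and vanishes for $W\le c_0$, then $\Gamma(e^{\zeta Z},Z)=\zeta We^{\zeta Z}$ and (3) give

$$\mathbf E[Ge^{\zeta Z}]=-\zeta^{-1}\mathbf E\big[\{\Gamma(Z,G/W)+(G/W)LZ\}e^{\zeta Z}\big].$$

Apply this $k$ times, starting from $G=\chi$. The operator $\Gamma(Z,\cdot)$ maps tame polynomials, and also $LZ$, to tame polynomials. So each resulting term is a product of a bounded function of $W$, a tame polynomial and $(LZ)^j$ with $j\le k$. Since $LZ=\sqrt\ell\,LU$ and $\mathbf ELU=0$, (15) bounds every norm of $LZ$ by $O(\ell^{3/8})$. Hence

$$|\mathbf E[\chi e^{\zeta Z}]|\le C_k\big(\ell^{3/8}/|\zeta|\big)^k\psi(x).\tag{17}$$

*Step 4: inversion.* By (17), the inversion integral

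$$\mathbf E[\chi1_{Z>z}]=\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}\mathbf E[\chi e^{\zeta Z}]e^{-z\zeta}\frac{d\zeta}\zeta$$

converges absolutely, and the part with $|\tau|>\tau_0$ is $O(\ell^{-k/40}\psi(x)e^{-zx})$. Removing $\chi$ from the left side and from the remaining integral costs $O(\tau_0\psi(x)e^{-zx}\mathbf E_x(1-\chi))$. It remains to insert (16) and to take $k$ and $J$ large. □

**Lemma 6.** *Let $Z$ be regular.*

(i) *Let $z\ge0$, $w=1+z$ and $\varepsilon(z)=|\gamma_3|w^3+\delta_4w^4\le1$. Then*

$$\frac{\mathbf P(Z>z)}{1-\Phi(z)}=1+\frac{\mathcal E(z)}{1-\Phi(z)}+O\Big(\varepsilon(z)\Big\{\varepsilon(z)+\frac w{\sqrt\ell}\Big\}\Big).$$

(ii) *We have $\sup_z|\mathbf P(Z<z)-\Phi(z)+\mathcal E(z)|\le C(|\gamma_3|+\delta_4)/\sqrt\ell$.*

(iii) *If $\gamma_3=\dots=\gamma_{d+1}=0$ for some fixed $d\ge2$, then $\Delta(Z)=O(\ell^{-d/2})$.*

*Proof of Lemma 6.* (i) Write $\varepsilon=\varepsilon(z)$. By (2), $w\le2\ell^{3/8}$, so Lemma 5 applies with $x=w$ and $M=2$. Put $R(\zeta)=K(\zeta)-\zeta^2/2$. On the contour, (14) gives

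$$R=\frac{\gamma_3\zeta^3}6+\frac{\gamma_4\zeta^4}{24}+O\Big(\frac{\delta_4|\zeta|^5}{\sqrt\ell}\Big),\qquad|R|\le C(|\gamma_3||\zeta|^3+\delta_4|\zeta|^4).$$

Since $|\zeta|\le w(1+|\tau|)$, we have $|R|\le C\varepsilon(1+|\tau|)^4$. Since $|\zeta|\le w+|\tau|$ and $|\gamma_3|\tau_0+\delta_4\tau_0^2=O(\ell^{-1/10})$, we also have $|R|\le C+\tau^2/4$. Therefore

$$e^R=1+\frac{\gamma_3\zeta^3}6+\frac{\gamma_4\zeta^4}{24}+O\Big(\varepsilon\Big\{\varepsilon+\frac w{\sqrt\ell}\Big\}(1+|\tau|)^8e^{\tau^2/4}\Big).$$

Moreover,

$$|e^{\zeta^2/2-z\zeta}/\zeta|\le w^{-1}e^{(1-z^2-\tau^2)/2}\le C(1-\Phi(z))e^{-\tau^2/2}.$$

Integrated over the whole vertical line, the three explicit terms give $1-\Phi(z)+\mathcal E(z)$. The tails $|\tau|>\tau_0$ and the remainder of Lemma 5 contribute $O(w\ell^{-2}(1-\Phi(z)))$. This is absorbed in the error term, because $\varepsilon\ge\ell^{-3/2}/4$.

(ii) For $z\ge0$ take $x=1$ in Lemma 5. The expansion of $e^R$ holds with $w$ replaced by 1 and $\varepsilon$ by $|\gamma_3|+\delta_4=O(\ell^{-1/2})$. Also $|e^{\zeta^2/2-z\zeta}/\zeta|\le e^{(1-\tau^2)/2}$. This proves the bound for $z\ge0$. For $z<0$ apply the same argument to $-Z$.

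(iii) Argue as in (ii) with $M=d$. Now $R=O(\ell^{-d/2}|\zeta|^{d+2})$ by (14). □

**Lemma 7.** *There is an absolute $c>0$ with the following property. Let $Z$ have mean 0 and variance 1, and let $\gamma=|\gamma_3|+|\gamma_4|$ satisfy $0<\gamma\le c$. If $\sup_z|\mathbf P(Z<z)-\Phi(z)+\mathcal E(z)|\le c\gamma$, then $\Delta_*(Z)\asymp\Delta(Z)\asymp\gamma$ with absolute constants.*

*Proof of Lemma 7.* Clearly $\Delta(Z)\le C\gamma$. Suppose that $\Phi(\alpha+(1+\beta)z)$ approximates $\mathbf P(Z<z)$ at least as well as $\Phi(z)$ does. Then it is uniformly within $2C\gamma$ of $\Phi(z)$, so $|\alpha|+|\beta|=O(\gamma)$. Hence it equals $\Phi(z)+(\alpha+\beta z)\phi(z)+O(\gamma^2)$ uniformly in $z$.

The functions $\phi$, $z\phi$, $H_2\phi$ and $H_3\phi$ are linearly independent. So $\sup_z|(\alpha+\beta z)\phi(z)+\mathcal E(z)|\ge c_1\gamma$ with an absolute $c_1>0$. The error of approximation is thus at least $(c_1-c-O(\gamma))\gamma$. □

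## 4. Proofs of theorems

We begin with the expansion and work back to Theorem 1.

*Proof of Theorem 5.* The relation $|\gamma_3|+|\gamma_4|\asymp\delta_3+\delta_4$ follows from (7), since $|\gamma_3|\le C$. For large $\ell$ the inequality is Lemma 6(ii). For bounded $\ell$ its left side is bounded, and its right side is bounded below by (2). If $p=q=N/2$, Lemma 2 gives $\gamma_3=0$ and $\gamma_4\sim-12N^{-3}$, while the remainder is $O(N^{-4})$. This gives the limit. □

*Proof of Theorem 4.* We may assume $\epsilon\le\rho\le1/2$ and $c\le\epsilon$. Indeed, passing from $P$ to $I-P$ replaces $\lambda_i$ by $1-\lambda_i$, and $-f(1-\lambda)$ is increasing whenever $f$ is. Note that $q\le cN$ with small $c$ forces $\ell$ to be large.

Let $d'$ be the odd number among $d+1$ and $d+2$. Put

$$g(u)=(u-1)+\sum_{j=2}^dg_j(u-1)^j+g_*(u-1)^{d'},\qquad U=\frac1q\sum_ig(\lambda_i/\rho).$$

Let $\beta_j=\mathbf EU_j$, as in (10). We shall choose $g_2,\dots,g_d$ so that $\beta_2=\dots=\beta_d=0$.

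The coefficients of the formal operators $L$ and $\ell\,\Gamma$ are polynomials in $\rho$ and $\omega=(q/p,1/p,1/\ell)$. By the proof of Lemma 3, $\beta_j$ is the value of a function of $(g_2,\dots,g_d,g_*,\rho,\omega)$ that is smooth for $\omega$ near 0.

At $\omega=0$, both $L$ and $\ell\,\Gamma(U,\cdot)$ preserve affine functions of the $s_k$. Identify $s_k$ with $u^k$. By (4) and (5) these operators become

$$F\mapsto(1-u)F',\qquad F\mapsto2u(1-\rho u)g'F'.$$

The recursion of Lemma 3 then reads $U_j=\beta_j+\vartheta U_{j+1}$, with $U_0=g$ and

$$\vartheta(u)=\frac{u-1}{2u(1-\rho u)g'(u)} .$$

Hence $g=\sum_j\beta_j\vartheta^j$ as a formal series in $u-1$. Comparing coefficients gives $\beta_0=0$, $\beta_1=2(1-\rho)$ and

$$\beta_j=(j+1)\beta_1^j\,g_j+\pi_j(\rho,g_2,\dots,g_{j-1}),\qquad2\le j\le d,$$

with smooth functions $\pi_j$ that do not depend on $g_*$. So at $\omega=0$ the system $\beta_2=\dots=\beta_d=0$ is triangular. It has a unique solution, continuous in $\rho\in[\epsilon,1/2]$, and its Jacobian is invertible.

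Fix $g_*$ so large that $g'>0$ on $\mathbb R$ whenever $(g_2,\dots,g_d)$ is within distance 1 of one of these solutions. All components of $\omega$ are at most $q/p\le c/\epsilon$. By the implicit function theorem and compactness in $\rho$, for small $c$ the system has a solution in this neighbourhood at the actual value of $\omega$, with $\beta_1\ge1/2$.

By (10), $\mathbf{Var}U=\beta_1/\ell$. As $\rho\ge\epsilon$, the standardized version of $U$ is regular, and its cumulants $\gamma_3,\dots,\gamma_{d+1}$ vanish. Take $f(\lambda)=g(\lambda/\rho)$ and apply Lemma 6(iii), noting that $\ell\ge\epsilon qN$. □

*Proof of Theorem 3.* For large $N$ we have $q\ge N/4$. By (1), $V_f$ is an affine function of some $Y=\sum_{j=1}^dy_jT_j$ with $\sum_jjy_j^2=1$. Lemma 4 gives $\mathbf{Var}Y=2+O(N^{-1/2})$, so the standardized version of $Y$ is regular, uniformly in $f$.

For $k=4$ all explicit terms in the braces of (11) are non-negative. Moreover,

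$$\oint h^4\ge\Big(\oint h^2\Big)^2=\Big(2\sum_jj^2y_j^2\Big)^2\ge4,\qquad N^2\eta^2\le8c_d^4N+2 .$$

For small $c_d$ and large $N$ the expression in braces is therefore at least $N/3$, and $\kappa_4(Y)\le-16N^{-3}$. Hence $|\gamma_4|\ge N^{-3}$.

On the other hand, $\delta_4/\sqrt\ell=O(N^{-7/2})$. So the remainder in Lemma 6(ii) is $O(N^{-1/2})(|\gamma_3|+|\gamma_4|)$. By (14), Lemma 7 applies for large $N$, and it gives $\Delta_*(V_f)\ge cN^{-3}$. Decreasing $c_d$ if necessary completes the proof. □

*Proof of Theorem 2.* For $z\ge2$, (7) shows that the function $\varepsilon(z)$ of Lemma 6 has order $\delta_3z^3+\delta_4z^4$. If $\varepsilon(z)\le1$, Lemma 6(i) applied to $\pm Z_V$ gives $\mathcal R(z)\le C\varepsilon(z)$. If $\varepsilon(z)>1$, the upper bound is trivial.

For the lower bound, first let $\varepsilon(z)\le1$, so that $w\le2\ell^{3/8}$. Changing the sign of $Z_V$ changes the sign of $\gamma_3$ but not of $\gamma_4$. For one of the two signs, therefore,

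$$\frac{|\mathcal E(z)|}{1-\Phi(z)}\ge c\,(|\gamma_3|w^3+|\gamma_4|w^4)\ge c'\varepsilon(z).$$

The last step uses (7) and $|\gamma_3|w\le C$. By Lemma 6(i),

$$\mathcal R(z)\ge\varepsilon(z)\{c'-C\varepsilon(z)-C\ell^{-1/8}\}.$$

This is at least $c'\varepsilon(z)/2$ when $\ell$ is large and $\varepsilon(z)\le c''$, for a small absolute $c''$.

If $\varepsilon(z)>c''$, choose $z'\in[2,z]$ with $\varepsilon(z')=c''$. This is possible because $\varepsilon(2)=O(\ell^{-1/2})$. Then $\mathcal R(z)\ge\mathcal R(z')\ge c'c''/2$. □

*Proof of Theorem 1.* For $\ell$ larger than an absolute constant, the result follows from Theorem 5 and Lemma 7.

For bounded $\ell$, (2) gives $\delta_3+\delta_4\asymp1$. So it suffices to bound $\Delta_*(V)$ away from zero. There are only finitely many pairs $(p,q)$. For each of them, the law of $NV$ converges as $N\to\infty$ to the chi-square law with $pq$ degrees of freedom, and the convergence holds in the Kolmogorov metric. The functional $\Delta_*$ is affine invariant and continuous in this metric. It is positive at every non-normal law, since a uniform limit of normal distribution functions is normal if it is a distribution function. Neither the bounded variable $V$ nor the chi-square limit is normal, and the bound follows. □

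*Proof of Corollary 1.* Return to the original parameters $p$ and $q$. The case $N\le3$ involves finitely many designs, so let $N\ge4$. The mean and variance in Lemma 2, which are valid for all ranks, give

$$\frac{T_{BNP}}{\sqrt{2q(1+r)}}=sZ_V,\qquad s^2=\frac{N(N-q)}{(N-1)(N+2)},\qquad1-s\asymp\frac qN .$$

Let $D$ be the distance in the corollary. Then $D\ge\Delta_*(V)$. Also $D$ differs by at most $\Delta(V)$ from $\sup_z|\Phi(z/s)-\Phi(z)|\asymp q/N$. By Theorem 1,

$$D\asymp\delta_3+\delta_4+q/N .$$

Finally, $N\asymp m$ and $\ell\asymp qm$. So $\delta_4=O(q/m)$ and $\delta_3\asymp|1-r|(1-2q/N)/\sqrt{qm}$. Dropping the factor $1-2q/N$ changes the last expression by $O(q/m)$. □
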